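# State-Wise Averaging in Sample-Based Markov Games: A Tight Doubly Exponential Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether state-wise averaging finds Nash equilibria of zero-sum Markov games when the players learn from trajectories. Zhang et al. (2022) proved that with full information, low weighted regret at every state makes the state-wise average policy an approximate equilibrium. They left the sample-based setting open. We show that their guarantee fails for V-learning, the sample-based counterpart of their first example. We construct a turn-based game with $S$ states, two actions and horizon $H$ on which the state-wise average still has a constant Nash gap after $(S/\mathrm{poly}(H))^{2^{H-4}}$ episodes. This holds for **every** per-state learner that meets the regret requirement of V-learning, even though the same run contains a Markov policy with gap $\widetilde O(\sqrt{\mathrm{poly}(H)S/k})$ after $k$ episodes. We also give learners whose state-wise average has gap $\widetilde O(\mathrm{poly}(H)\,S\,k^{-2^{-H-1}})$. The number of episodes that state-wise averaging needs for constant accuracy is therefore polynomial in $S$ with degree $\Theta(2^H)$.

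## 1 Introduction

Many algorithms for Markov games run a no-regret learner at each state and connect the learners through incrementally updated value estimates. The iterates need not converge, so a rule for extracting a policy is required. The simplest rule averages the iterates separately at each state. It is computed online and gives a Markov policy.

Zhang et al. [1] justified this rule in the full-information setting, where every state is updated in every iteration. Their main theorem bounds the Nash gap of the state-wise average by the per-state weighted regrets, whatever learners produce them. For the full-information version of V-learning it gives $\widetilde O(H^{7/2}/\sqrt T)$ after $T$ iterations. They ask how this guarantee extends to learning from samples [1, Section 3.1].

With samples, V-learning [2, 3] either returns a non-Markov "certified" policy or is modified so that its value estimates are monotone. It has been unclear whether such devices are needed, or whether plain averaging only lacks an analysis. Our results settle this.

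- We prove a doubly exponential lower bound for the state-wise average of V-learning (Section 3). One game defeats all learners that meet the regret requirement, including learners that know the game. The bound covers the averaging weights of [1], uniform weights, and all weights of comparable maximum size.
- We prove an upper bound whose exponent matches up to a constant factor (Section 4). For fixed $H$ and small constant accuracy, the best achievable degree in $S$ lies between $2^{H-4}$ and $2^{H+1}$.

### 1.1 Related work

**Markov output policies.** The full-information rates of [1] were sharpened by Yang and Ma [4]. Markov equilibria can be learned with polynomially many samples from a generative model [5], or online by model-based methods [6]. The closest work to ours is monotonic V-learning [3], which changes the value update and then obtains a Markov policy in polynomially many episodes. We know of no earlier lower bound, and no finite-sample upper bound for general games, for the plain average of unmodified V-learning.

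**Lower bounds for local learners.** Liu et al. [7] use lagging value estimates to prove an $\Omega(K^{2/3})$ regret bound for an epoch version of V-learning against an external opponent. Our bound concerns self-play, where both players follow the algorithm. Kovařík and Lisý [8] show that Hannan consistency alone does not make simultaneous-move tree search converge.

**Slow convergence with depth.** Our construction contains a chain of exits whose rewards decrease with depth, as in the example of Coquelin and Munos [9] for UCT. A bound of a similar form to ours is known for softmax policy gradient [10]. In those examples the algorithm is slow to learn the optimal value. Here the value is learned quickly, and only the extraction of a policy fails.

## 2 Preliminaries

We consider zero-sum Markov games whose states are partitioned into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, with $S$ states in total. Each player has at most $A$ actions. The min-player pays the max-player $r(s,a,b)\in[0,1]$, and the state moves to the next layer according to $\mathbb P(\cdot|s,a,b)$. All values are zero after step $H$. We write $V^\star,Q^\star$ for the Nash values and $\dagger$ for a best response, and set
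$$\mathrm{NEGap}(\mu,\nu)=V^{\dagger,\nu}(s_1)-V^{\mu,\dagger}(s_1).$$

**V-learning.** The players interact for $K$ episodes and update only the states they visit. For a bonus scale $\Lambda$, let
$$\alpha_t=\frac{H+1}{H+t},\qquad \alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j),\qquad \gamma_t=\sqrt{\Lambda/t}.$$
Fix $s\in\mathcal S_h$. At its $i$-th visit, the players draw independent actions from distributions $\mu^i,\nu^i$. The reward is $r^i$ and the next state is $s^i$. The estimates start at $\overline V^0(s)=H-h+1$ and $\underline V^0(s)=0$. After $t$ visits they are
$$
\begin{aligned}
\overline V^t(s)&=\min\Big\{H-h+1,\ \sum_{i\le t}\alpha_t^i\big(r^i+\overline V(s^i)+\gamma_i\big)\Big\},\\
\underline V^t(s)&=\max\Big\{0,\ \sum_{i\le t}\alpha_t^i\big(r^i+\underline V(s^i)-\gamma_i\big)\Big\}.
\end{aligned}\tag{1}
$$
The estimates in the $i$-th term are those held at the start of the episode containing the $i$-th visit. This is Algorithm 1 of [3], unrolled, with the min-player using the reward $1-r$.

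**Costs and regret.** We call $1-r$ the *cost* and write
$$X(s)=H-h+1-\overline V(s),\qquad Y(s)=\underline V(s).$$
Both start at zero and lie in $[0,H-h+1]$. The two players' loss vectors at the $i$-th visit to $s$ are
$$\ell^i(a)=\mathbb E_{b\sim\nu^i}[(1-r+\mathbb PX)(s,a,b)],\qquad \ell'^{\,i}(b)=\mathbb E_{a\sim\mu^i}[(r+\mathbb PY)(s,a,b)].$$
Policies are chosen at the start of each episode and may depend arbitrarily on the past and on the game. We require only that the bonus cover the regret and the sampling error.

**Assumption A.** For some $\delta\in(0,1/2)$, we have $\Lambda\ge 8H^3\log(2SK/\delta)$. With probability at least $1-\delta$, at every state and for every visit count $t$ reached there,
$$\max_a\sum_{i\le t}\alpha_t^i\big(\langle\mu^i,\ell^i\rangle-\ell^i(a)\big)\le\frac{\gamma_t}2,\qquad \max_b\sum_{i\le t}\alpha_t^i\big(\langle\nu^i,\ell'^{\,i}\rangle-\ell'^{\,i}(b)\big)\le\frac{\gamma_t}2.\tag{2}$$

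For losses in $[0,1]$ and any fixed $t$, the bandit FTRL algorithm of [3] has $\alpha_t^i$-weighted regret $O(\sqrt{HA\log(A/\delta)/t})$ with probability $1-\delta$. By a union bound it satisfies Assumption A with $\Lambda=cH^3A\log(SAK/\delta)$, for a large absolute constant $c$. We call this *standard V-learning*.

**State-wise averages.** Suppose $s$ has been visited $t\ge1$ times after $k$ episodes. A *state-wise average* is a policy pair of the form
$$\hat\mu(\cdot|s)=\sum_{i\le t}\theta_i\mu^i,\qquad \hat\nu(\cdot|s)=\sum_{i\le t}\theta_i\nu^i,\qquad \sum_i\theta_i=1,\quad 0\le\theta_i\le 2H/t.$$
The weights may depend on the state and on the whole run. The policies at unvisited states are arbitrary. Uniform weights qualify. So do the weights $\theta_i=\alpha_t^i$ of [1], which give the *$\alpha$-average*.

## 3 A lower bound for state-wise averaging

### 3.1 Main result

**Theorem 1 (Doubly exponential lower bound).** *There is an absolute constant $C$ with the following property. For every $H\ge5$ and $S\ge(CH)^{18}$, there is a turn-based game with horizon $H$, at most $S$ states and two actions per player such that, for all $K$, $\Lambda$ and learners satisfying Assumption A, the following holds with probability at least $1-2\delta$. For every $k\le K$ with*
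$$\Lambda S\ \le\ k\ \le\ \Lambda\left(\frac{S}{(CH)^9}\right)^{2^{H-4}},\tag{3}$$
*every state-wise average after $k$ episodes has* $\mathrm{NEGap}(\hat\mu,\hat\nu)\ge 1/32$.

The upper end of (3) is at least $\Lambda S^{2^{H-5}}$. For example, if $H\ge6$ and $\delta=1/20$, standard V-learning run for $K=S^{2^{H-5}}$ episodes returns an average with gap at least $1/32$ with probability at least $0.9$. This is doubly exponential in $H$ on a game of size polynomial in $H$.

In terms of rates, a guarantee $\widetilde O(S^pk^{-q})$ at a fixed horizon requires $q\le p\,2^{4-H}$. The full-information guarantee of [1] has $p=0$ and $q=1/2$.

The failure holds throughout (3), so stopping at a random episode in that range does not help. Since the game is turn-based, averaging the joint policies does not help either: the resulting Markov policy has coarse correlated equilibrium gap at least $1/64$.

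### 3.2 The game

Let $\rho=C_0H$ for a large absolute integer $C_0$. Set
$$M=\Big\lfloor \frac{S}{9\rho^9}\Big\rfloor,\qquad d=H-4,\qquad \Delta=\frac1{64d},\qquad x_j=\frac78+(j-1)\Delta\quad(1\le j\le d+1).$$
For $C\ge2C_0$ we have $M\ge\rho^9$ and $M\ge S/(CH)^9$.

Each step after the first has a *sink*, which has cost $0$ and leads to the next sink. The other states are listed below. A transition to a set means a uniformly random element of it. A player with no choice at a state has two identical actions there.

| Step | State | Action | Cost $1-r$ | Next state |
|---|---|---|---|---|
| $j\le d$ | gate $g_j$ (max) | exit | $x_j$ | sink |
| | | continue | $0$ | $g_{j+1}$ |
| $H-3$ | fork $f=g_{d+1}$ (max) | $0$ | $0$ | $\mathcal D,\ w$ with probabilities $\frac12,\frac12$ |
| | | $1$ | $0$ | $\mathcal D,\ w,\ u$ with probabilities $\frac12,\frac14,\frac14$ |
| $H-2$ | decoy in $\mathcal D$ | | $1$ | sink |
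| | $u$ | | $0$ | $\sigma_2$ |
| | $w$ | | $9/16$ | $\sigma_1,\ \sigma_2$, sink with probabilities $\frac14,\frac14,\frac12$ |
| $H-1$ | switch $\sigma_j$, $j=1,2$ (min) | safe | $1$ | $\mathcal L_j$ |
| | | risky | $1/2$ | $\mathcal L_0$ |
| $H$ | leaf in $\mathcal L_0\cup\mathcal L_1\cup\mathcal L_2$ | | $0$ | |

The initial state is $g_1$. The four sets are disjoint, with
$$|\mathcal L_1|=4\rho^2M,\qquad|\mathcal L_2|=4\rho^5M,\qquad|\mathcal D|=4\rho^6M,\qquad|\mathcal L_0|=8\rho^9M.$$
There are at most $9\rho^9M\le S$ states.

**Proof overview.** An optimistic player needs about $m\Lambda$ visits to learn the value of a set of $m$ states. The four sets therefore act as timers, and they force the following sequence of events.

1. At first the min-player correctly plays safe at both switches. Then $u$ costs about $1$ and $w$ about $17/16$. The max-player prefers action $1$, and $u$ collects many samples.
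2. The set $\mathcal L_1$ is learned while $\mathcal L_0$ still looks cheap to the min-player, so she plays risky at $\sigma_1$. The cost of $w$ falls to about $15/16$, and the max-player abandons $u$.
3. The same happens at $\sigma_2$. The actual cost of $u$ is now about $1/2$. Its estimate stays near $1$, because new visits to $u$ are too rare to outweigh the old ones.
4. The decoys are learned. Because the estimate at $u$ is stale, the fork now looks worse than every exit, and the max-player stops going there. The min-player's averages at the switches remain concentrated on risky.

The error persists until the fork is visited many more times, and low regret itself prevents those visits. Beyond an initial allowance, a gate visited $n$ times can pass only about $\sqrt n$ episodes to the next gate. So $d$ gates pass only about $k^{2^{-d}}$ of $k$ episodes. The full proof is in Appendix B.

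## 4 Upper bounds

The exponent in Theorem 1 is attained, up to a constant factor, by learners that explore at the largest order their regret bound allows.

**Theorem 2 (Matching upper bound).** *Suppose Assumption A holds and every action has probability at least $1/(A\sqrt i)$ at the $i$-th visit to each state. Then in any game, with probability at least $1-2\delta$, the $\alpha$-average after every $k\le K$ episodes satisfies*
$$\mathrm{NEGap}(\hat\mu,\hat\nu)\le 82\,H^3SA\sqrt\Lambda\cdot k^{-2^{-H-1}}.$$

Such learners exist with the standard order of $\Lambda$. At visit $i$, with probability $i^{-1/2}$, play uniformly and report zero loss to bandit FTRL. Otherwise follow FTRL. Then FTRL faces the losses $(1-i^{-1/2})\ell^i$, and the uniform play adds at most $H\sum_i\alpha_t^ii^{-1/2}\le2H/\sqrt t$ to the regret.

**Proof overview.** At a frequently visited state, the average policy is nearly optimal for $Q^\star$. If a state has $n$ visits, then any successor that a deviating player is likely to reach has at least about $\sqrt n$ visits. Iterating over the $H$ steps gives the result (Appendix C).

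For comparison, the same run contains a good Markov policy. The following is the monotonicity idea of [3], applied to the output and leaving the run unchanged.

**Proposition 3 (Averaging up to the best estimate).** *At each state, let $\tilde\nu$ be the $\alpha$-average at a visit count that minimizes $\overline V^t(s)$ so far. Let $\tilde\mu$ be the $\alpha$-average at a visit count that maximizes $\underline V^t(s)$ so far. Under Assumption A, with probability at least $1-2\delta$, we have $\mathrm{NEGap}(\tilde\mu,\tilde\nu)\le20\sqrt{HS\Lambda/k}$ after every $k\le K$ episodes.*

## 5 Conclusion

With full information, any learners with low weighted regret make state-wise averaging efficient. With trajectory feedback and the value update of V-learning, no learners meeting its regret requirement do, and the optimal degree in $S$ is $\Theta(2^H)$. Our construction uses the learning rate, bonus shape and clipping in (1). We have not treated other value updates, including the differently clipped one in [2]. The optimal rate as $k\to\infty$ with $S$ fixed also remains open.

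## References

[1] R. Zhang, Q. Liu, H. Wang, C. Xiong, N. Li, Y. Bai. Policy optimization for Markov games: Unified framework and faster convergence. arXiv:2206.02640, 2022.

[2] Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. arXiv:2006.12007, 2020.

[3] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

[4] Y. Yang, C. Ma. $O(T^{-1})$ convergence of optimistic-follow-the-regularized-leader in two-player zero-sum Markov games. arXiv:2209.12430, 2022.

[5] G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458, 2022.

[6] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.

[7] J. Liu, H. Luo, L. J. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

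[8] V. Kovařík, V. Lisý. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. Machine Learning, 2020.

[9] P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. UAI, 2007.

[10] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[11] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[12] K. Dong, Y. Wang, X. Chen, L. Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. ICLR, 2020.

## A Technical tools

### A.1 Properties of the weights

Put $\Gamma_t=\sum_i\alpha_t^i\gamma_i$. The weights $\alpha_t^i$ sum to one over $i\le t$, and by [11, Lemma 4.1],
$$\alpha_t^i\le \frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H,\qquad\gamma_t\le\Gamma_t\le2\gamma_t.\tag{4}$$
For $1\le m\le t$ we have $\sum_{i\le m}\alpha_t^i=\prod_{j=m+1}^t(1-\alpha_j)=\prod_{l=0}^H\frac{m+l}{t+l}$. Hence, for $H\ge4$,
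$$\sum_{i\le m}\alpha_t^i\le\min\{m/t,\ 120(m/t)^5\}.\tag{5}$$
If $F_t=\sum_{i\le t}\alpha_t^iy_i$, then $(H+1)y_t=(H+t)F_t-(t-1)F_{t-1}$. Summing over $t$ gives
$$\sum_{i\le n}y_i=\frac{nF_n+H\sum_{t\le n}F_t}{H+1}.\tag{6}$$

### A.2 The good event

Let $z^i=1-r^i+X(s^i)$ be the max-player's realized loss at the $i$-th visit to $s$. Then (1) reads
$$X^t(s)=\Big[\sum_i\alpha_t^iz^i-\Gamma_t\Big]_+.$$
The same formula holds for $Y$, with realized loss $r^i+Y(s^i)$.

**Lemma A.1.** *Under Assumption A, with probability at least $1-2\delta$, (2) and the following statements hold at all states and all visit counts $t\ge1$ reached. Parts (a) and (b) also hold for the min-player.*

*(a)* $\displaystyle\sum_i\alpha_t^i\langle\mu^i,\ell^i\rangle-3\gamma_t\ \le\ X^t(s)\ \le\ \min_a\sum_i\alpha_t^i\ell^i(a)$.

*(b) For every $a$, both $\sum_{i\le t}(z^i-\ell^i(a))$ and $\sum_{i\le t}(\langle\mu^i,\ell^i\rangle-\ell^i(a))$ are at most $2\sqrt{\Lambda t}$.*

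*(c) Take a state $s'$ in a later layer than $s$, and any block of consecutive visits to $s$. Let $N$ count those visits whose episode goes on to $s'$. Let $\Pi$ be the sum of the conditional probabilities of doing so, given the past on arrival at $s$. Then $\Pi/2-\Lambda\le N\le2\Pi+\Lambda$.*

*Proof.* The variable $z^i\in[0,H]$ has conditional mean $\langle\mu^i,\ell^i\rangle$, and $\sum_i(\alpha_t^i)^2\le2H/t$. We assign zero increments to visits that never occur. The Azuma–Hoeffding inequality then gives
$$\Big|\sum_i\alpha_t^i(z^i-\langle\mu^i,\ell^i\rangle)\Big|\le\gamma_t/2$$
except with probability $2e^{-\Lambda/(4H^3)}$. A union bound over players, states and $t\le K$ costs at most $\delta/2$. Together with (2), this gives $\sum_i\alpha_t^i(z^i-\ell^i(a))\le\gamma_t$. Part (a) now follows from (4) and $\ell^i\ge0$. Part (b) follows from (6).

For (c), fix $s$, $s'$ and the start of the block. As the block grows, $e^{N-(e-1)\Pi}$ and $e^{(1-1/e)\Pi-N}$ are nonnegative supermartingales starting at $1$. Each ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. The union bound costs $2S^2Ke^{-\Lambda}\le\delta/2$. ∎

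All remaining arguments are deterministic on this event.

## B Proof of Theorem 1

Set
$$T_j=\rho^jM\lfloor\Lambda\rfloor,\qquad\eta=H/\rho=1/C_0.$$
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $C_0$, which we take large enough. Since $M\ge\rho^9$,
$$\sqrt{\Lambda T_9}\le2T_0,\qquad\text{and}\qquad\gamma_t=O(\eta)\ \text{ for }t\ge T_0/64.\tag{7}$$

We measure time by visits to the fork. *Time $n$* is the episode containing the $n$-th visit to $f$. We write $X_n(s)$ and $N_n(s)$ for the estimate and visit count of $s$ at the end of that episode. Every state below $f$ other than a sink is reachable only through $f$, so a visit at time $n$ uses the estimates $X_{n-1}$. In Sections B.1 and B.2, $n$ ranges over times that occur in the run and satisfy $n\le T_9$.

From $f$, each of $w,\sigma_1,\sigma_2$ is reached with probability at least $1/16$ under either action. Lemma A.1(c) gives
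$$n/64\le N_n(s)\le n\qquad(s\in\{w,\sigma_1,\sigma_2\},\ n\ge T_0).\tag{8}$$

At sinks and leaves, $X$ is always zero. After $m\ge1$ visits, both $Y$ at a leaf and $X$ at a decoy equal $[1-\Gamma_m]_+$. These estimates are zero for $m\le\Lambda$ and are always at least $1-2\gamma_m$. In particular, if a set $\mathcal L$ of leaves or decoys has received at most $n$ visits in total, then
$$\text{the mean of this estimate over }\mathcal L\text{ is at most }\frac{n}{|\mathcal L|\Lambda}.\tag{9}$$

### B.1 The switches

**Lemma B.1.** *Let $\tau_1=T_2$ and $\tau_2=T_5$. For $j=1,2$:*

*(a) $X_n(\sigma_j)\le1$ always, and $X_n(\sigma_j)\ge\frac12-O(\eta)$ for $n\ge T_0$.*

*(b) $X_n(\sigma_j)\ge1-O(\eta)$ for $T_0\le n\le\tau_j$.*

*(c) For $n\ge\rho\tau_j$, every state-wise average plays safe at $\sigma_j$ with probability $O(\eta)$, and $X_n(\sigma_j)\le\frac12+O(\eta)$.*

*Proof.* Let $t=N_n(\sigma_j)$, let $p^i$ be the probability of safe at the $i$-th visit, and put $\bar p=\sum_i\alpha_t^ip^i$. The max-player's loss at that visit is $(1+p^i)/2$. By Lemma A.1(a),
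$$\frac{1+\bar p}2-3\gamma_t\le X_n(\sigma_j)\le\frac{1+\bar p}2.\tag{10}$$
With (7) and (8), this proves (a).

By (9), the min-player's loss for risky lies in $[1/2,5/8]$ up to time $T_9$. Her loss for safe is at most $1/4$ up to time $\tau_j$. So for $n\le\tau_j$, the regret bound (2) against safe gives $(1-\bar p)/4\le\gamma_t/2$. This proves (b).

Once the running sum of the $p^i$ reaches $130|\mathcal L_j|\Lambda$, every leaf in $\mathcal L_j$ has at least $64\Lambda$ visits, by Lemma A.1(c). From then on the loss for safe is at least $3/4$, so it exceeds the loss for risky by at least $1/8$. The earlier visits contribute at most $130|\mathcal L_j|\Lambda+1$ to $\sum_ip^i$, and on them the difference in losses is at least $-1$. Lemma A.1(b) against risky therefore yields
$$\sum_{i\le t}p^i\le9\big(130|\mathcal L_j|\Lambda+1\big)+16\sqrt{\Lambda T_9}=O(\tau_j).$$
For $n\ge\rho\tau_j$, any average of the $p^i$ with weights at most $2H/t$ is thus $O(H\tau_j/n)=O(\eta)$. Applying this to $\bar p$ in (10) completes (c). ∎

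**Lemma B.2.** *We always have $X_n(w)\le17/16$. Moreover,*
$$
\begin{aligned}
X_n(w)&\ge\tfrac{17}{16}-O(\eta)&&\text{for }T_1\le n\le T_2,\\
X_n(w)&\ge\tfrac{13}{16}-O(\eta)&&\text{for }n\ge T_1,\\
X_n(w)&\le\tfrac{15}{16}+O(\eta)&&\text{for }n\ge T_4.
\end{aligned}
$$

*Proof.* A visit to $w$ at time $n'$ has loss
$$\tfrac9{16}+\tfrac14X_{n'-1}(\sigma_1)+\tfrac14X_{n'-1}(\sigma_2)\in\big[0,\tfrac{17}{16}\big].$$
By Lemma A.1(a), $X_n(w)$ is at most the weighted mean of these losses, and it is within $O(\eta)$ of that mean for $n\ge T_0$. By (5) and (8), visits at times up to $m$ carry total weight at most $64m/n$. For the two lower bounds, take $m=T_0$ and use Lemma B.1(b) and (a), respectively. For the last bound, take $m=T_3$, and use Lemma B.1(c) for $\sigma_1$ together with $X(\sigma_2)\le1$. ∎

### B.2 The stale estimate

**Lemma B.3.** *$X_n(u)\ge63/64$ for all $T_2\le n\le T_9$.*

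*Proof.* Let $q^i$ be the probability of action $1$ at the $i$-th visit to $f$. The loss of action $1$ minus that of action $0$ is
$$D^i=\tfrac14\big(X_{i-1}(u)-X_{i-1}(w)\big).$$
Since $X(\sigma_2)\le1$, we always have $X(u)\le1$, and so $|D^i|\le1/2$.

*Step 1: $u$ receives many early visits.* For $T_1<i\le T_2$, Lemma B.2 gives $D^i\le-1/128$. Apply (2) against action $1$ at $t=T_2$, and use (5) for the first $T_1$ visits:
$$\frac1{128}\sum_{T_1<i\le T_2}\alpha_t^i(1-q^i)\le\frac{\gamma_t}2+\frac1{2\rho}.$$
Hence $\sum_i\alpha_t^iq^i\ge1/2$, and (4) gives $\sum_{i\le T_2}q^i\ge T_2/(4H)$. By Lemma A.1(c),
$$N_{T_2}(u)\ge\frac{T_2}{32H}-\Lambda\ge T_1.\tag{11}$$

*Step 2: $u$ receives few late visits.* Suppose the lemma fails, and let $n\in[T_2,T_9]$ be the first time it does. We claim that $u$ has $O(T_0)$ visits at times in $(T_5,n]$. We may assume $n>T_5$.

For $T_4<i\le n$, the choice of $n$ and Lemma B.2 give
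$$D^i\ge\tfrac14\big(\tfrac{63}{64}-\tfrac{15}{16}-O(\eta)\big)\ge\tfrac1{128}.$$
Let $F_t=\sum_{T_5<i\le t}\alpha_t^iq^i$, which is zero for $t\le T_5$. For $T_5<t\le n$, apply (2) against action $0$, and use (5) for the first $T_4$ visits:
$$\frac{F_t}{128}\le\frac{\gamma_t}2+60\Big(\frac{T_4}t\Big)^5.$$
By (6) and (7),
$$\sum_{T_5<i\le n}q^i=O\big(\sqrt{\Lambda n}+T_4^5/T_5^4\big)=O(T_0).$$
Lemma A.1(c) proves the claim.

*Step 3: the early visits dominate.* By Lemma B.1(b), every visit to $u$ at a time in $(T_0,T_5]$ has loss at least $1-O(\eta)$. By Step 2, there are only $O(T_0)$ other visits up to time $n$. By (4) and (11), their total weight is $O(HT_0/T_1)=O(\eta)$. Lemma A.1(a) now gives $X_n(u)\ge1-O(\eta)\ge63/64$, a contradiction. ∎

**Lemma B.4.** *$X_n(f)\le3/4$ for $n\le T_6$, and $X_n(f)\ge57/64=x_{d+1}$ for $T_8\le n\le T_9$.*

*Proof.* Up to time $T_6$, the mean of $X$ over $\mathcal D$ is at most $1/4$, by (9). The loss of action $0$ is then at most $\frac18+\frac{17}{32}<\frac34$. Lemma A.1(a) gives the first claim.

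From time $T_7$ on, Lemma A.1(c) shows that each decoy has at least $T_7/(4|\mathcal D|)-\Lambda=\Omega(\rho\Lambda)$ visits. Its estimate is therefore at least $1-O(\sqrt\eta)$. By Lemmas B.2 and B.3, after time $T_7$ both actions at $f$ have loss at least
$$\tfrac12+\tfrac12\cdot\tfrac{13}{16}-O(\sqrt\eta)=\tfrac{58}{64}-O(\sqrt\eta).$$
For $n\ge T_8$, the first $T_7$ visits have total weight at most $1/\rho$. Lemma A.1(a) gives the second claim. ∎

### B.3 The gates

**Lemma B.5.** *If $30T_8<k\le\min\{K,\Lambda M^{2^d}\}$, the number of visits to $f$ in the first $k$ episodes lies strictly between $T_6$ and $T_9$.*

*Proof.* Consider any $k\le\min\{K,\Lambda M^{2^d}\}$. Let $n_j$ be the number of visits to $g_j$ in the first $k$ episodes, and suppose for now that $n_{d+1}\le T_9$. Recall that $X^t(g_j)$ is the estimate after $t$ visits to $g_j$. Define
$$\phi_j^t=\big[x_j-\Delta/2-X^t(g_j)\big]_+,\qquad\Phi_j=\sum_{t=0}^{n_j}\phi_j^t.$$
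Lemma B.4 gives $\Phi_{d+1}\le T_8$.

*Bounding $\Phi_j$.* A visit to $g_j$ that exits has realized loss $x_j$. The $m$-th visit that continues has realized loss
$$X^{m-1}(g_{j+1})\ge x_j+\Delta/2-\phi_{j+1}^{m-1}.\tag{12}$$
Let $\psi^i=\phi_{j+1}^{m-1}$ if the $i$-th visit is the $m$-th to continue, and let $\psi^i=0$ if it exits. Then $\sum_{i\le n_j}\psi^i\le\Phi_{j+1}$. Since $X^t(g_j)\ge\sum_i\alpha_t^iz^i-2\gamma_t$, we have for $t\ge1$
$$\phi_j^t\le\sum_i\alpha_t^i\psi^i+[2\gamma_t-\Delta/2]_+.$$
The last term vanishes for $t\ge16\Lambda/\Delta^2$, so its sum over $t$ is at most $16\Lambda/\Delta$. Using (4) and $\phi_j^0\le1$, we get $\Phi_j\le(1+1/H)\Phi_{j+1}+17\Lambda/\Delta$. Therefore
$$\Phi_j\le e\,(T_8+17d\Lambda/\Delta)\le3T_8\qquad\text{for all }j.\tag{13}$$

*Upper bound on the visits.* Apply Lemma A.1(b) at $g_j$ against exit. By (12) and (13),
$$n_{j+1}\Delta/2\le3T_8+2\sqrt{\Lambda n_j}.$$
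Put $U=64\Lambda/\Delta^2$ and $U'=12T_8/\Delta\ge U$. Then $n_{j+1}\le\max\{U',\sqrt{Un_j}\}$. Since $n_1=k\le UM^{2^d}$, induction gives $n_j\le\max\{U',UM^{2^{d+1-j}}\}$. In particular,
$$n_{d+1}\le\max\{768\,dT_8,\ 64^3d^2M\Lambda\}<T_9.$$
So the count at $f$ cannot equal $T_9$ for any such $k$. It grows by at most one per episode, so it stays below $T_9$ throughout. This also removes the supposition made at the start.

*Lower bound on the visits.* Suppose $n_{d+1}\le T_6$. By Lemma B.4, $X(f)$ has never exceeded $3/4$. Apply Lemma A.1(a) with the action continue at $g_d,\dots,g_1$ in turn. It shows that $X(g_1)$ has never exceeded $3/4$ either. Thus $\phi_1^t\ge\frac18-\frac1{128}>\frac1{10}$ for all $t\le k$, and (13) forces $k\le30T_8$. ∎

### B.4 The Nash gap

Let $k\le K$ satisfy (3). Then $30T_8<\Lambda S\le k\le\Lambda M^{2^d}$. By Lemmas B.5 and B.1(c), any state-wise average $\hat\nu$ plays safe with probability $O(\eta)$ at both switches.

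Suppose the max-player continues at every gate and plays action $1$ at the fork. Her expected cost against $\hat\nu$ is
$$\frac12+\frac14\Big(\frac9{16}+\frac14\Big)+\frac14\cdot\frac12+O(\eta)=\frac{53}{64}+O(\eta).$$
Hence $V^{\dagger,\hat\nu}(g_1)\ge H-\frac{53}{64}-O(\eta)$.

If instead the min-player plays safe at both switches, every exit costs at least $7/8$ and both fork actions cost at least $1$ in expectation. Hence $V^{\hat\mu,\dagger}(g_1)\le H-\frac78$. It follows that
$$\mathrm{NEGap}(\hat\mu,\hat\nu)\ge\frac3{64}-O(\eta)\ge\frac1{32}.\qquad∎$$

## C Proofs for Section 4

In terms of rewards, the upper bound in Lemma A.1(a) says
$$\overline V^t(s)\ge\max_a\sum_i\alpha_t^i\,\mathbb E_{b\sim\nu^i}[(r+\mathbb P\overline V)(s,a,b)],\tag{14}$$
where the $i$-th term uses the estimates held at the $i$-th visit. Write $\hat\nu^t=\sum_i\alpha_t^i\nu^i$. Backward induction on the layer gives
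$$\overline V^t(s)\ge\max_aQ^\star(s,a,\hat\nu^t)\ge V^\star(s)\ge\underline V^t(s),\tag{15}$$
where the last inequality comes from the symmetric argument for the min-player.

Let $W=\overline V-\underline V$. Let $W_h^k$ be its value, at the start of episode $k$, at the state visited in step $h$ of that episode. The next lemma adapts the weighted-sum argument of [12].

**Lemma C.1.** *If $0\le\omega_k\le\omega$ and $\sum_k\omega_k\le1$, then $\sum_k\omega_kW_h^k\le20\sqrt{HS\Lambda\omega}$ for every $h$. Consequently, a state with $t\ge1$ visits has $W^t(s)\le33H\sqrt{S\Lambda/t}$.*

*Proof.* By (1) and (4), for $m\ge1$,
$$W^m(s)\le\sum_{i\le m}\alpha_m^iW(s^i)+4\gamma_m.\tag{16}$$
With $6\gamma_{m+1}$ in place of $4\gamma_m$, this holds for all $m\ge0$. Apply it to each $W_h^k$.

Suppose the episodes that visit $s$ have total weight $c_s$. Since $\gamma_m$ is decreasing, their additive terms sum to at most
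$$6\sqrt\Lambda\,\omega\int_0^{c_s/\omega}x^{-1/2}\,dx=12\sqrt{\Lambda\omega c_s}.$$
By Cauchy–Schwarz,
$$\sum_k\omega_kW_h^k\le12\sqrt{\Lambda\omega|\mathcal S_h|}+\sum_k\omega'_kW_{h+1}^k.$$
The new weights $\omega'_k$ are nonnegative and have sum at most $1$. The episode of the $i$-th visit to a state receives new weight at most $\omega\sum_{m\ge i}\alpha_m^i=(1+1/H)\omega$. Iterate over the layers. The bounds $(1+1/H)^H\le e$ and $\sum_h\sqrt{|\mathcal S_h|}\le\sqrt{HS}$ give the first claim. For the second, apply the first to the sum in (16), with $\omega=2H/t$. ∎

**Proof of Theorem 2.** Put $Z=k^{2^{-H-1}}$. If $Z^2<\Lambda$, the claimed bound exceeds $H$ and is trivial, so assume $Z^2\ge\Lambda$. Let $m_h=Z^{2^{H-h+2}-2}$. Then $m_H=Z^2$, $\sqrt{m_h}=Zm_{h+1}$ and $m_1\le k$.

Call $s\in\mathcal S_h$ *frequent* if it has at least $m_h$ visits after $k$ episodes. The initial state is frequent. Suppose $s\in\mathcal S_h$ is frequent, with $t$ visits, and $s'\in\mathcal S_{h+1}$ is not. For any action $a$, (4), the exploration condition and Lemma A.1(c) give
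$$\mathbb P(s'|s,a,\hat\nu)\le\frac{2H}t\,A\sqrt t\sum_{i\le t}\mathbb P(s'|s,\mu^i,\nu^i)\le\frac{4HA(m_{h+1}+\Lambda)}{\sqrt{m_h}}\le\frac{8HA}Z.$$
So any policy played against $\hat\nu$ reaches a state that is not frequent with probability at most $8HSA/Z$.

Let $G(s)=\max_aQ^\star(s,a,\hat\nu)-V^\star(s)$. We have $G\le H$ everywhere. At frequent states, (15) and Lemma C.1 give $G\le33H\sqrt{S\Lambda}/Z$. Telescoping $V^\star$ along the trajectory of a best response to $\hat\nu$ yields
$$V^{\dagger,\hat\nu}(s_1)-V^\star(s_1)\le\mathbb E\sum_hG(s_h)\le\frac{33H^2\sqrt{S\Lambda}+8H^3SA}Z\le\frac{41H^3SA\sqrt\Lambda}Z.$$
Adding the symmetric bound for $\hat\mu$ proves the theorem. ∎

**Proof of Proposition 3.** Let $R(s)$ be the smallest value taken by $\overline V(s)$ so far, and let $t$ be the visit count chosen for $\tilde\nu$. If $t=0$, the policy at $s$ is arbitrary and $R(s)=H-h+1\ge V^{\dagger,\tilde\nu}(s)$. Otherwise, every estimate on the right of (14) is at least $R$, so
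$$R(s)\ge\max_a\mathbb E_{b\sim\tilde\nu(\cdot|s)}[(r+\mathbb PR)(s,a,b)].$$
Backward induction gives $V^{\dagger,\tilde\nu}\le R$. Symmetrically, $V^{\tilde\mu,\dagger}(s)$ is at least the largest value taken by $\underline V(s)$. The Nash gap is therefore at most $\frac1k\sum_{k'\le k}W_1^{k'}$. Lemma C.1 with $\omega=1/k$ bounds this by $20\sqrt{HS\Lambda/k}$. ∎
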